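# A SHORT PROOF OF THE TIGHT CONSISTENCY-ROBUSTNESS TRADE-OFF FOR TWO-FACILITY LOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner must place two facilities on the line for $n\ge5$ strategic agents, and holds a possibly wrong prediction of every agent's location. Anonymous (2026) determined the exact trade-off between consistency and robustness for deterministic strategyproof mechanisms in this setting. We give a simpler proof of the full theorem. The new ingredient is a dictator rule in which the two sides of the dictator compete for the second facility in a weighted second-price auction. Its approximation ratio is at most the sum of the weights, and the prediction decides who gets the weight. The consistency analysis, which is the bulk of the original proof, then reduces to three candidate solutions and three two-term averages. For the lower bound we use the same characterization of Fotakis & Tzamos (2014) as the original proof, and treat both parities of $n$ at once.

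## 1 INTRODUCTION

In strategic facility location, agents report points on the line and each is served by the nearest facility. The planner wants to keep the total distance small while giving no agent a reason to lie.

**Mechanism Design for Two-Facility Location.** Placing the facilities at the two extreme reports is strategyproof and has approximation ratio $n-2$ (Procaccia & Tennenholtz, 2013). A rule derived from Lu et al. (2010) instead gives one facility to a fixed agent, the dictator, and has ratio $n-1$. Fotakis & Tzamos (2014) proved that for $n\ge5$, every deterministic strategyproof rule with finite ratio either uses the two extremes or has a dictator.

**Learning-Augmented Mechanism Design.** A mechanism with a prediction is judged by its ratio when the prediction is right (consistency) and by its ratio in general (robustness); see Agrawal et al. (2022) and Xu & Lu (2022). Xu & Lu obtained consistency $1+\frac n2$ by letting the prediction choose the dictator. Lu et al. (2024) showed that finite robustness forces consistency $\Omega(n)$.

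Anonymous (2026, Theorem 1) then found the exact trade-off. Their proof is the only one we know, and its difficult part is the consistency bound. It compares six candidate mechanisms and treats singleton clusters separately. It splits on the parity of $n$ and the difference of the cluster sizes, and it uses a quartic inequality for $n\ge12$ with separate checks for smaller $n$.

### 1.1 OUR CONTRIBUTIONS

We reprove that theorem for every $n\ge5$ and every consistency target, including attainment of the bounds.

- **Upper bound.** We use a different mechanism. Robustness $n-1+\delta$ leaves a slack of $\delta$ over the classical dictator rule. The original mechanism spreads this slack evenly over the reports on one side of the dictator, whereas ours gives it to the agents predicted to be far away. Every profile is then either settled by a one-line estimate, or bounded by a three-location profile plus an error that the optimum pays for (Lemma 3).
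- **Lower bound.** We keep the plan and, up to scaling, the hard instances of Anonymous (2026). The gain here is smaller: we remove the parity cases and the parameter ranges.

No result of Anonymous (2026) is used in the proof. We do not revisit their results on facility-pair predictions or randomized mechanisms.

**Organization.** Section 2 fixes the model and states the results we cite. Section 3 states the theorem and proves both bounds. Section 4 concludes.

### 1.2 ADDITIONAL RELATED WORK

Dictator rules that treat the two sides unequally appear in Lu et al. (2024). Trading such a bias against robustness, and choosing among candidates by their predicted cost, are ideas of Anonymous (2026), who also compare candidates by averaging. Our rule borrows second-price logic from Vickrey (1961), and Xu & Lu (2022) set auction weights from a prediction in other problems. Lemma 4(a) and its proof are due to Lu et al. (2024). So is the four-location instance, whose optimal proportions are from Anonymous (2026).

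## 2 PRELIMINARIES

For a profile $x\in\mathbb R^n$ and a pair $Y$ of possibly equal points, let
$$\mathrm{SC}(Y;x)=\sum_i\min_{y\in Y}|x_i-y|,\qquad \mathrm{OPT}(x)=\min_Y\mathrm{SC}(Y;x).$$
We write $u_+=\max\{u,0\}$. Inside a profile, $a^k$ stands for $k$ agents at $a$.

Some optimal solution splits the sorted agents into two nonempty consecutive clusters, and each cluster may be served from any of its medians. Among any three agents, two share an optimal facility, so
$$x_i\le x_j\le x_k\quad\Longrightarrow\quad\min\{x_j-x_i,\;x_k-x_j\}\le\mathrm{OPT}(x).\tag{1}$$

**Predictions and Strategyproofness.** A *rule* $f$ maps profiles to pairs. It has *ratio at most $R$* if $\mathrm{SC}(f(x);x)\le R\cdot\mathrm{OPT}(x)$ for all $x$. Agent $t$ is a *dictator* if $x_t\in f(x)$ for all $x$. A deterministic *mechanism* assigns a rule $f_{\hat x}$ to each labeled prediction $\hat x\in\mathbb R^n$.

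**Definition 1 (Strategyproofness).** A rule is strategyproof if no agent can decrease the distance from her true location to the nearest facility by changing her own report. A mechanism is strategyproof if all its rules are.

**Definition 2 (Consistency and Robustness).** A mechanism has consistency at most $C$ if $\mathrm{SC}(f_x(x);x)\le C\cdot\mathrm{OPT}(x)$ for all $x$. It has robustness at most $R$ if every $f_{\hat x}$ has ratio at most $R$.

Under a strategyproof rule, agents with a common true location cannot gain by deviating together, as one sees by changing their reports one at a time (Lu et al., 2010).

The rule TWO-EXTREMES returns $\{\min x,\max x\}$. It is strategyproof (Procaccia & Tennenholtz, 2013). By (1) its ratio is at most $n-2$, with equality on $(0,1^{n-2},2)$.

The following result is needed only for the lower bound. The original proof also uses both parts.

**Fact 1** (Fotakis & Tzamos, 2014; Theorems 3.1 and 3.2 of the arXiv version)**.** *Let $f$ be a strategyproof rule with finite ratio.*

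*(i) With at least five agents, $f$ is TWO-EXTREMES or has a dictator.*

*(ii) With three agents, at most one agent ever receives a facility at her own location while lying strictly between the other two.*

## 3 THE TIGHT DETERMINISTIC TRADE-OFF

Fix $n\ge5$. Let $R_n^*(C)$ be the infimum robustness of strategyproof mechanisms with consistency at most $C$. Put $g=\lfloor\frac{n-1}2\rfloor$ and $h=\lfloor\frac n2\rfloor$, so that $g+h=n-1$. Define
$$L_n=1+\frac{\lfloor(n-4)^2/4\rfloor}{n-4}=1+\frac{(g-1)(h-2)}{n-4},\qquad
q_n(C)=\begin{cases}\dfrac{2gh}{(n-1)C-g},&1\le C<g,\\[2mm] \max\{1,h/C\},&C\ge g.\end{cases}$$

**Theorem 1** (Anonymous, 2026)**.** *For all $n\ge5$ and $C\ge1$,*
$$R_n^*(C)=\begin{cases}+\infty,&C<L_n,\\ n-2+q_n(C),&L_n\le C<n-2,\\ n-2,&C\ge n-2,\end{cases}$$
*and each finite value is achieved by some mechanism.*

This is the original formula with the parities merged. For odd $n$, $q_n(C)$ equals $\frac h{C-1/2}$ when $C<h$, and $1$ otherwise. For even $n$, the fraction defining $q_n$ exceeds $h/C$ exactly when $C<g$, so
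$$q_n(C)=\max\Big\{1,\ \frac hC,\ \frac{2h(h-1)}{(2h-1)C-(h-1)}\Big\}.$$

For $C\ge L_n$ and $q=q_n(C)$, we will use
$$q\ge1,\qquad Cq\ge h,\qquad 2C\ge h,\qquad\text{and}\qquad q\le2C\ \text{ if } n\ge6.\tag{2}$$
The first two can be read off the formulas just given. The third follows from $g-1\ge\frac{n-4}2$. For the fourth, $C\ge g$ gives $q\le2$. If $C<g$, then $(n-1)C-g\ge g(h-1)$, so $q\le\frac{2h}{h-1}\le h\le2C$ because $h\ge3$.

### 3.1 UPPER BOUND

**Definition 3 (Weighted Dictator Rule).** Fix an agent $t$ and weights $w_i\ge1$. Measure positions from $t$'s report, so that $x_t=0$, and place one facility at $0$.

Agent $i$ *bids* $|x_i|/w_i$ for her side of $0$. Let $\lambda$ be the smaller of the two sides' highest bids, where an empty side bids $0$. The agents who bid more than $\lambda$ are *winners*; they all lie on one side. If there is no winner, the second facility is also at $0$. Otherwise it is on the winners' side, at distance
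$$\max\{\rho,\;2\lambda w\}$$
from $0$, where $\rho$ is the distance to the farthest report on that side and $w$ is the smallest weight of a winner.

**Lemma 1.** *This rule is strategyproof and has ratio at most $\sum_{i\ne t}w_i$.*

*Proof.* Truthful agents at $0$, including the dictator, pay nothing. By symmetry, consider an agent $i$ with $x_i>0$. A profitable lie must produce a second facility $y'\in(0,2x_i)$. After such a lie, let $\lambda'$ be the highest left bid and $j$ a winner of smallest weight.

Then $x_j>\lambda'w_j$. For $j\ne i$ this holds because $j$ wins, and for $j=i$ it holds because $2\lambda'w_i\le y'<2x_i$. When $i$ is truthful, the highest left bid is at most $\lambda'$, so $j$ is a winner then too. The truthful second facility $y$ therefore satisfies
$$x_i\le y\le\max\{\max x,\;2\lambda'w_j\}\le\max\{x_i,y'\}.$$
Thus $y$ is at least as close to $x_i$ as $y'$ is, and the lie does not help.

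For the ratio, we show that each agent $i$ pays at most $w_i\,\mathrm{OPT}$. Applying (1) to the dictator and the two extreme agents gives $\lambda\le\mathrm{OPT}$. A non-winner is within $w_i\lambda$ of the dictator. If the second facility is at the extreme report, a winner pays at most $\mathrm{OPT}$ by (1). Otherwise she lies between two facilities at most $2\lambda w_i$ apart, and pays at most $w_i\lambda$. □

**Selection from the Prediction.** Fix $q\ge1$. Call a pair *admissible* for a profile $x$ if, for some agent location $z$ and some $\theta\ge0$, it has one of the forms
$$\begin{aligned}
&\{z,\ \max\{\max x,\;z+2\theta\}\}&&\text{with }\textstyle\sum_i(z-\theta-x_i)_+\le(q-1)\theta,\\
&\{z,\ \min\{\min x,\;z-2\theta\}\}&&\text{with }\textstyle\sum_i(x_i-z-\theta)_+\le(q-1)\theta.
\end{aligned}$$

**Lemma 2.** *If $Y$ is admissible for $x$, then some strategyproof rule with ratio at most $n-2+q$ has cost at most $\mathrm{SC}(Y;x)$ on $x$.*

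*Proof.* By symmetry take the first form with $z=0$. Make an agent at $0$ the dictator and fix the weights $w_i=1+(-\theta-x_i)_+/\theta$, or $w_i=1$ if $\theta=0$. By Lemma 1, the ratio is at most $(n-1)+(q-1)$.

On $x$, every left bid is at most $\theta$, and every agent on the right has weight $1$. If $\max x\le\theta$, nobody prefers $2\theta$ to $0$, so the dictator's facility alone is as good as $Y$. Otherwise the right side wins, and the second facility lies between $\max x$ and the right point of $Y$. □

The next lemma is the core of the proof. In its nontrivial case, the profile behaves like $(-q,0^{m-1},d^s)$, and every departure from that profile is charged to the optimum at rate $C$.

**Lemma 3.** *Let $C\ge L_n$ and $q=q_n(C)$. Every profile $x$ has an admissible pair of cost at most $C\cdot\mathrm{OPT}(x)$.*

*Proof.* Write $T=\mathrm{OPT}(x)$ and $\mathrm{SC}(Y)=\mathrm{SC}(Y;x)$. Sort the agents, and let the left and right optimal clusters have sizes $m$ and $s$. Put the lower median of the left cluster at $0$, and let $d\ge0$ be the upper median of the right cluster. Write $x_1=-A$ and $x_n=d+B$, so $A+B\le T$.

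By continuity, there are $\theta\in[0,A]$ and $\theta'\in[0,B]$ with
$$\sum_i(-\theta-x_i)_+=(q-1)\theta,\qquad\sum_i(x_i-d-\theta')_+=(q-1)\theta'.\tag{3}$$
They give two admissible pairs,
$$Y_1=\{0,\max\{x_n,2\theta\}\},\qquad Y_2=\{d,\min\{x_1,d-2\theta'\}\}.$$
Say that a pair *overshoots* if it has a point outside $[x_1,x_n]$.

**Step 1: Neither Pair Overshoots.** Moving the facility at $d$ to $x_n$ saves agent $n$ the distance $B$, and costs each other member of her cluster at most $B$. This and its mirror image give
$$\mathrm{SC}(\{0,x_n\})\le T+(s-2)B,\qquad\mathrm{SC}(\{x_1,d\})\le T+(m-2)A.\tag{4}$$
Suppose neither pair overshoots, so these two pairs are $Y_1$ and $Y_2$. If $s=1$, then $B=0$ and $Y_1$ is optimal. The case $m=1$ is symmetric. Otherwise,
$$\frac{(m-2)\,\mathrm{SC}(Y_1)+(s-2)\,\mathrm{SC}(Y_2)}{n-4}\le T+\frac{(m-2)(s-2)}{n-4}(A+B)\le L_nT\le CT.$$

**Step 2: Reduction to Three Locations.** In the remaining case, reflect if necessary so that $Y_1$ overshoots, and so that $\theta'\le\theta$ if $Y_2$ overshoots too. Then $\theta>0$, and we scale to $\theta=1$. Now $Y_1=\{0,2\}$ and $d\le x_n<2$. Also $1\le A\le q$, by the choice of $\theta$ and (3).

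Let $k$ be the number of agents other than agent $1$ at or to the left of $-1$. By (3), they and agent $1$ contribute exactly $q+k$ to $T$. Hence
$$T=q+\varepsilon\quad\text{for some }\varepsilon\ge k,$$
and all remaining agents contribute $\varepsilon-k$. Our target is $CT=Cq+C\varepsilon$. Moving the optimal facility at $d$ to $2$ gives
$$\mathrm{SC}(Y_1)\le q+s(2-d)+\varepsilon.\tag{5}$$

Define the *reference assignment* by sending the right cluster to $d$, and each member of the left cluster to the nearer of $x_1$ and $0$. Agent $1$ pays nothing, and each of the $k$ agents pays at most $A/2\le q/2$. So the reference assignment costs at most
$$kq/2+(\varepsilon-k)\le C\varepsilon.\tag{6}$$
For $n\ge6$ this inequality follows from (2). For $n=5$ we have $m\le4$, so at most one agent lies left of the lower median, and $k=0$.

**Step 3: A Large Right Cluster.** Suppose $s\ge h$, so $1\le m-1\le g$. The left point of $Y_2$ is within $(1-d)_+$ of $x_1$. Indeed, if $Y_2$ overshoots, then $\theta'\le1\le A$, and the overshoot is $2\theta'-d-A\le1-d$.

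In the reference assignment, redirect the users of $0$ to $d$, and the users of $x_1$ to the left point of $Y_2$. Agent $1$ and the left median together pay at most $(1-d)_++d=\max\{d,1\}$ more. Each of the other $m-2$ members of the left cluster pays at most that much more. By (6),
$$\mathrm{SC}(Y_2)\le(m-1)\max\{d,1\}+C\varepsilon.\tag{7}$$

If $d\le1$, this is at most $h+C\varepsilon\le CT$. So let $d>1$, in which case $Y_2=\{x_1,d\}$. If $C\ge g$, then (4) gives $\mathrm{SC}(Y_2)\le(m-1)T\le CT$. If $C<g$, we average (5) and (7) to cancel $d$:
$$\frac{(m-1)\,\mathrm{SC}(Y_1)+s\,\mathrm{SC}(Y_2)}{n-1}\le\frac{(m-1)(q+2s)}{n-1}+C\varepsilon\le\frac{g(q+2h)}{n-1}+C\varepsilon=CT.$$
The second inequality uses $m-1\le g$ and $(m-1)s\le\lfloor(n-1)^2/4\rfloor=gh$. The equality is the definition of $q_n(C)$.

**Step 4: A Small Right Cluster.** Suppose $s\le h-1$. Under $Y_1=\{0,2\}$, agent $i$ pays
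$$|\min\{x_i,1\}|-(x_i-1)_+.$$
The first terms sum to at most $T$ over the left cluster, and to at most $s$ over the right cluster. So if $\sum_i(x_i-1)_+>q-1$, then
$$\mathrm{SC}(Y_1)\le T+s-(q-1)\le h+\varepsilon\le CT.$$

Otherwise the pair $Y_3=\{0,\min\{x_1,-2\}\}$ is admissible, and we claim that
$$\mathrm{SC}(Y_3)\le sd+(2-q)_++C\varepsilon.\tag{8}$$
If $x_1\le-2$, this follows from (6) by redirecting the right cluster to $0$. If $x_1>-2$, serving everyone from $0$ costs at most $q+\varepsilon+sd$, and the facility at $-2$ saves $2\sum_i(-1-x_i)_+=2(q-1)$. This proves (8).

Averaging (5) and (8), and then using (2), gives
$$\frac{\mathrm{SC}(Y_1)+\mathrm{SC}(Y_3)}2\le s+\max\Big\{1,\frac q2\Big\}+C\varepsilon\le\max\Big\{h,\frac{hq}2\Big\}+C\varepsilon\le CT.\qquad\square$$

**Proposition 1.** *Each finite value in Theorem 1 is achieved.*

*Proof.* For $C\ge n-2$, use TWO-EXTREMES for every prediction. For $L_n\le C<n-2$, apply Lemma 3 to the prediction $\hat x$, and let $f_{\hat x}$ be the rule that Lemma 2 provides. Its dictator and weights depend only on $\hat x$. The mechanism is therefore strategyproof, with robustness at most $n-2+q_n(C)$ and consistency at most $C$. □

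### 3.2 LOWER BOUND

We first show that every dictator rule must push its second facility outward. The lemma also holds after translating or reflecting the line, since these operations preserve its hypotheses.

**Lemma 4.** *Let $f$ be a strategyproof rule with dictator $t$ and ratio at most $R=n-2+q<\infty$. Then $q\ge1$. Moreover, if $x_t=0$ and $f(x)=\{0,y\}$ with $y>0$, then:*

*(a) $y\ge\max x$;*

*(b) $y\ge\frac{2kA}{k+q-1}$ whenever $k$ agents are at $-A<0$, where $1\le k\le n-2$.*

*Proof.* Moving a non-dictator to $y$ leaves the output $\{0,y\}$ unchanged, because she could otherwise gain by reporting her old location.

For (a), suppose $x_r>y$, and move everyone except $t$ and $r$ to $y$. Treating the moved agents as a single agent defines a strategyproof three-agent rule with ratio at most $nR$. This rule serves the merged agent in the middle on the present profile. It also serves $t$ whenever $t$ is in the middle, contradicting Fact 1(ii).

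For the other claims, fix a set $K$ of $k$ non-dictators, where $1\le k\le n-2$. For $a,b>0$, let $x(a,b)$ have $K$ at $-a$, the dictator at $0$, and everyone else at $b$. Its optimum is at most $\min\{a,b\}$. For fixed $b$, define $\alpha=\alpha(b)$ by
$$2\alpha=\inf\{p>0:\ -p\in f(x(a,b))\text{ for some }a>0\}.$$
The set is nonempty, since the ratio forces a negative facility when $a>Rb$.

When $a>\alpha$, the group $K$ can obtain a facility in $(-2a,0)$ by a joint deviation. Hence $f(x(a,b))$ has a negative facility, necessarily at or to the left of $-2\alpha$. Its cost is therefore at least $k(2\alpha-a)+(n-1-k)b$. Letting $a\downarrow\alpha$ yields
$$k\alpha+(n-1-k)b\le R\min\{\alpha,b\}.$$
This inequality forces $\alpha>0$, and then $R\ge n-1$, that is, $q\ge1$. Bounding its right side by $Rb$ gives $k\alpha\le(k+q-1)b$.

For (b), let $K$ be the given $k$ agents and move all other non-dictators to $y$, so that $f(x(A,y))=\{0,y\}$. For $b>y/2$, the agents at $b$ in $x(A,b)$ prefer $y$ to $0$ and can obtain it by a joint deviation. So $f(x(A,b))$ has a positive facility, and hence no negative one. By the previous paragraph, $kA\le k\alpha(b)\le(k+q-1)b$. Now let $b\downarrow y/2$. □

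**Proposition 2.** *Suppose a strategyproof mechanism has consistency at most $C$ and robustness at most $n-2+q<\infty$. Then $q\ge0$ and $C\ge L_n$. If $C<n-2$, then $q\ge q_n(C)$.*

*Proof.* By Fact 1(i), each rule of the mechanism is TWO-EXTREMES, which forces $q\ge0$, or has a dictator, which forces $q\ge1$ by Lemma 4. In every profile below, the prediction is correct.

**Four Locations.** Let $A=g-1$ and $B=h-2$, and consider $(-A,\,0^{B+1},\,D^{A+1},\,D+B)$. The optimum is at most $A+B=n-4$. For large $D$, finite ratio forces one facility to serve the agents at $-A$ and $0$, and a different one to serve the rest.

By Fact 1(i) and Lemma 4(a), some facility lies outside $(-A,D+B)$. The cost is thus at least $(B+1)A+B$ or at least $A+(A+1)B$. Both expressions equal $A+B+AB$, so $C\ge1+\frac{AB}{n-4}=L_n$.

**Three Locations.** Assume $C<n-2$. The rule for the prediction $(0,1^{n-2},2)$ cannot be TWO-EXTREMES, so $q\ge1$.

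Consider $(-q,\,0^{n-1-s},\,d^s)$ with $1\le s\le n-2$ and $d\ge1$. Its optimum is at most $q$. If the rule is TWO-EXTREMES, or has its dictator at $-q$ or $d$, then no facility lies in $(-q,d)$, by Lemma 4(a). Otherwise the output is $\{0,y\}$. By Lemma 4(b), either $y\ge2$, or $y=0$, or $y\le-p$ with $p=\frac{2sd}{s+q-1}$. Consequently,
$$Cq\ge\min\Big\{(n-1-s)\min\{q,d\},\quad q+s(2-d),\quad sd+\min\{q,(p-q)_+\}\Big\},\tag{9}$$
where the last term covers both $y=0$ and $y\le-p$.

First take $s=h-1$ and $d=\frac{s+q-1}{s}$, so that $p=2$. The first term of (9) is at least $n-h\ge h$, and the second equals $h$. The third is at least $(s+q-1)+(2-q)=h$. Hence $q\ge\max\{1,h/C\}$, which settles the case $C\ge g$.

For $C<g$, take $s=h$ and $d=\frac{q+2h}{n-1}$. The second term equals $gd$ and the third is at least $hd$, so $Cq\ge g\min\{q,d\}$. Since $C<g$, this forces $Cq\ge gd$, which rearranges to $q\ge\frac{2gh}{(n-1)C-g}$. □

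Propositions 1 and 2 together prove Theorem 1.

## 4 CONCLUSION

Letting the prediction distribute the robustness slack makes the two halves of the proof mirror each other. Step 1 of Lemma 3 matches the four-location instance. The estimates (7), (5) and (8) correspond to the three terms of (9), up to the error $C\varepsilon$. The case $n=4$, left open by Anonymous (2026), lies outside Fact 1(i) and is not settled here.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI model. The proofs have not been machine-checked.
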